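# Global Convergence of the Basic Primal-Dual Interior-Point Method without Centrality Safeguards under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual Newton iteration in which the primal and dual variables take a common step, limited by a fixed fraction $\tau$ of the distance to the boundary. No neighborhood of the central path, primal-dual potential, regularization or truncation of multipliers is used.

For linear programs with a constraint matrix of full row rank, we prove that this rule alone suffices. For every $\tau\in(0,1)$, every fixed centering parameter in $(0,1)$ and every positive starting point, the iterates approach the optimal set R-linearly if that set is nonempty. Otherwise a subsequence of the normalized iterates converges to a Farkas certificate. Nondegeneracy, strict feasibility and boundedness of the iterates are not assumed.

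For a nonconvex objective and linear constraints we add a line search on an $\ell_2$-exact penalty function. Suppose that the primal iterates are bounded and that the Hessian estimates are bounded, positive semidefinite and uniformly positive definite on the null space of the constraints. Then the method solves every strictly feasible barrier subproblem, however degenerate. With suitably chosen Hessian estimates of the same kind, it can jam on a strictly feasible problem with two convex quadratic constraints.

**Key words.** linear programming, nonlinear programming, primal-dual interior-point method, fraction-to-the-boundary rule, jamming, global convergence

**AMS subject classifications.** 65K05, 90C05, 90C30, 90C51

## 1. Introduction

We are concerned with the problem

$$\text{(NP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x_i\ge 0,\ i\in\mathcal I,$$

where $x\in\Re^n$, $\mathcal I=\{1,\dots,m\}$ and $1\le m\le n$. Slack variables bring general inequalities into this form. For $\mu>0$ the barrier subproblem is

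$$(\text{BP}_\mu)\qquad \text{minimize } \varphi_\mu(x)=f(x)-\mu\sum_{i\in\mathcal I}\ln x_i\quad\text{subject to}\quad g(x)=0 .$$

A primal-dual interior-point method (IPM) keeps $x_i$ and its multiplier $z_i$ positive for $i\in\mathcal I$, and solves the Newton system

$$\begin{aligned}\mathcal H\Delta x+\nabla g(x)y-(z+\Delta z)&=-\nabla f(x),\\ \nabla g(x)^\top\Delta x&=-g(x),\\ z_i\Delta x_i+x_i\Delta z_i&=\mu-x_iz_i,\quad i\in\mathcal I.\end{aligned}\tag{1.1}$$

Here $z,\Delta z\in\Re^n$ vanish outside $\mathcal I$, and $\mathcal H$ estimates the Hessian of the Lagrangian. For a fixed $\tau\in(0,1)$, the *fraction-to-the-boundary rule* limits the step size to

$$\bar\alpha=\max\{\alpha\in[0,1]:\ x_i+\alpha\Delta x_i\ge(1-\tau)x_i,\ \ z_i+\alpha\Delta z_i\ge(1-\tau)z_i,\ \ i\in\mathcal I\}.\tag{1.2}$$

This iteration can *jam*: the step sizes may shrink so fast that the iterates stall at a point of no significance [20]. Chen and Goldfarb [4] single out two dangers, namely convergence to an infeasible nonstationary point and convergence to a degenerate feasible point that is not critical. They remove both by perturbing the matrix in (1.1) and truncating the multipliers.

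We ask when such safeguards are needed. The question is already of interest in linear programming, where the iteration is taught without them but the standard convergence proofs rely on them. We obtain three results. All concern a common primal and dual step size.

1. *Linear programming (Theorem 3.4).* Let the constraint matrix have full row rank. Take $\mu=\sigma x^\top z/n$ with a fixed $\sigma\in(0,1)$, and always take the step $\bar\alpha$. From any positive starting point, this method solves every solvable linear program at an R-linear rate. On every other linear program it produces a certificate of primal or dual infeasibility along a subsequence.

2. *Linear constraints (Theorem 4.4).* Let $f$ be nonconvex, fix $\mu$, and backtrack from $\bar\alpha$ on the merit function $\varphi_\mu+r\|g\|$. Under the boundedness and definiteness assumptions A1–A4 of Section 4, the residual of the constraints is reduced by the largest possible factor. If $(\text{BP}_\mu)$ has a feasible point, every limit point is a KKT point of it. Boundedness of the multipliers is then a conclusion of the theorem.

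3. *Convex constraints (Theorem 5.1).* The second result fails for convex quadratic constraints, even under Slater's condition. The example uses specially chosen matrices $\mathcal H$ that satisfy A4. They are not the exact Hessians.

The positive results rest on one observation. Rule (1.2) does not protect any single product $x_iz_i$, but it does protect the *sum* of any group of products that is much smaller than the rest. As a result, the iterates stay in a wide neighborhood of the central path that the algorithm never tests.

### 1.1. Related work

Infeasible primal-dual methods that step a fixed fraction of the way to the boundary go back to implementations such as that of Lustig, Marsten and Shanno [11], which used separate primal and dual step sizes. Kojima, Megiddo and Mizuno [10] proved global convergence after confining the iterates to a neighborhood. Polynomial bounds were then obtained with neighborhoods [22] and with potential functions [13]. Permenter [15] proves convergence for a damped update in logarithmic variables. Todd [16] studies how infeasible IPMs produce certificates.

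The closest earlier result is [9]. It treats feasible iterates with rules that depend only on the distances to the boundary, but these rules shorten the step below a fixed fraction when the boundary is near. Our Algorithm I is, up to the form of the linear program, the method in Vanderbei's textbook [18]. The analysis there assumes that the iterates are bounded and that the step sizes stay away from zero. We know of no earlier unconditional convergence proof for it.

Neighboring methods do fail. Primal affine scaling converges for fractions up to $2/3$ [17] but can fail for the fraction $0.999$ [12]. A Mehrotra-type corrector can also destroy convergence [3].

In nonlinear programming, jamming was exhibited by Wächter and Biegler [20] and studied further in [1, 2]. At the limit point of their example the linearized constraints are inconsistent. In our example they are strictly feasible. Convergent methods use centrality conditions [5], bounds on the products $x_iz_i$ [4, 21], primal-dual merit functions [6], or nonlinear slack updates together with such bounds [7].

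The family of perturbed problems and the orthogonality relations of Section 3 are standard; see [10, 14, 22]. Splitting variables at a gap in their magnitudes recalls the layers of Vavasis and Ye [19]. The merit function and the format of Theorem 4.4 follow [4].

Section 2 proves the centering estimates. Sections 3 and 4 apply them to linear programs and to linearly constrained problems. Section 5 gives the example, and Section 6 lists what remains open.

## 2. Preliminaries

The norm is Euclidean. When discussing iteration $k$ we drop the index and mark quantities of iteration $k+1$ by a superscript $+$. We write $\delta x=x^+-x$ and $\delta z=z^+-z$. The letters $C$ and $\gamma$ denote positive constants that do not depend on $k$ and may change from line to line. For $B\subseteq\mathcal I$ we put $w(B)=\sum_{i\in B}w_i$. Throughout,

$$\kappa=\tau(1-\tau),\qquad \eta=\kappa/4,\qquad \lambda=1-\eta .$$

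### 2.1. Definitions

**Definition 2.1.** A *Newton sequence* is a sequence $(x^{k+1},z^{k+1})=(x^k,z^k)+\alpha_k(\Delta x^k,\Delta z^k)$ such that $x^0_{\mathcal I},z^0_{\mathcal I}>0$, the last equation of (1.1) holds with some $\mu_k>0$, and $0<\alpha_k\le\bar\alpha_k$.

For a Newton sequence and $i\in\mathcal I$, put

$$w_i=x_iz_i,\qquad W=w(\mathcal I),\qquad t=\alpha\mu,\qquad \xi_i=\delta x_i/x_i,\qquad \zeta_i=\delta z_i/z_i .$$

Then

$$\xi_i,\zeta_i\ge-\tau,\qquad w_i(\xi_i+\zeta_i)=t-\alpha w_i,\qquad w_i^+=(1-\alpha)w_i+t+w_i\xi_i\zeta_i .\tag{2.1}$$

In $k$ steps, residuals of linear equations are multiplied by $\theta_k=\prod_{l<k}(1-\alpha_l)$. Let $\theta_*=\lim\theta_k$ and $h_k=\theta_k-\theta_*$. Define $\beta_k=\alpha_k$ if $\theta_*=0$, and $\beta_k=\alpha_k\theta_k/h_k$ if $\theta_*>0$. In both cases

$$\alpha\le\beta\le1,\qquad \beta h=\alpha\theta,\qquad h^+=(1-\beta)h,\qquad \sum_k\alpha_k\theta_k\le1 .\tag{2.2}$$

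If $\theta_*>0$, then also

$$\sum_{l\ge k}\alpha_l\le h_k/\theta_*,\qquad \alpha_k/\beta_k=h_k/\theta_k\to0.\tag{2.3}$$

**Definition 2.2.** A *shift* is a pair $p,q\in\Re^m$ with all entries in $[-\eta,\eta]\cup\{1\}$. Given a shift, we put

$$T_i=w_i(\xi_i+\beta p_i)(\zeta_i+\beta q_i),\qquad R_i=w_i(p_i\zeta_i+q_i\xi_i+\beta p_iq_i).$$

By (2.1),

$$w_i^+=(1-\alpha)w_i+t+T_i-\beta R_i .\tag{2.4}$$

### 2.2. Motivation and basic results

Consider feasible iterates of a linear program. The terms $w_i\xi_i\zeta_i$ sum to zero, so a group $B$ can lose through these terms only what the other indices gain. Index $i$ gains at most $(t-\alpha w_i)^2/(4w_i)$. For a short step this is much less than $t$ if $w_i\gg t$. Meanwhile every member of $B$ gains $t$ from centering. Hence a short step cannot decrease the sum of an isolated group of small products. A long step lifts every product to at least $\kappa t$.

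For infeasible iterates the terms no longer sum to zero. Shifts will restore this property.

**Lemma 2.3.** *For a Newton sequence, any shift and all $i\in\mathcal I$, the following hold.*

(a) *$w_i\xi_i$ and $w_i\zeta_i$ lie in $[-\tau w_i,\ \tau w_i+t]$, and $|R_i|\le3(w_i+t)$.*

(b) *$w_i^+\ge\kappa(w_i+t)$.*

(c) *If $\beta\le1-2\eta$, then $w_i^+\ge(1-\alpha-\lambda\beta)w_i+\eta t+T_i$.*

(d) *If $\beta>1-2\eta$, then $w_i^+\ge(1-\lambda\beta+\eta)w_i$.*

*Proof.* Part (a) follows from the first two relations in (2.1). Since $(\xi_i+\tau)(\zeta_i+\tau)\ge0$, we have $w_i\xi_i\zeta_i\ge-\tau(t-\alpha w_i)-\tau^2w_i$. Hence $w_i^+\ge(1-\tau)\big((1+\tau-\alpha)w_i+t\big)$, which gives (b).

For (c) we bound $R_i$ in three cases.

- If $p_i=q_i=1$, then $R_i=t-\alpha w_i+\beta w_i$.
- If exactly one of $p_i,q_i$ equals 1, then (a) gives $R_i\le(\tau+2\eta)w_i+(1+\eta)t$.
- If neither does, then $R_i\le3\eta w_i+2\eta t$.

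Since $1-\tau\ge4\eta$, in each case $R_i\le\lambda w_i+(1+\eta)t$. Now use (2.4) and $\beta(1+\eta)\le1-\eta$.

In (d) we have $1-\lambda\beta+\eta<4\eta=\kappa$, so (b) applies. ∎

**Lemma 2.4.** *Let a Newton sequence, numbers $\pi_k>0$, and constants $\Lambda\ge1$ and $\varepsilon\in(0,1]$ be given. Suppose that for all $k\ge k_0$ we have $\pi^+\le\Lambda\pi$, and that $w^+(B)/\pi^+\ge w(B)/\pi$ for every nonempty $B\subseteq\mathcal I$ satisfying*

$$w(B)\le\varepsilon\pi,\qquad t\le\varepsilon\pi,\qquad t\le\varepsilon w_i\ \text{ for all } i\in\mathcal I\setminus B.\tag{2.5}$$

*Then $w_i\ge\gamma\pi$ for all $i\in\mathcal I$ and $k\ge k_0$.*

*Proof.* Let $\gamma_{j+1}=2\Lambda\gamma_j/(\kappa\varepsilon)$ for $j=1,\dots,m$. Choose $\gamma_1>0$ so small that $\gamma_{m+1}\le1$ and $\gamma_m\pi_{k_0}\le\min_iw_i^{k_0}$. We show by induction on $k$ that

$$w(B)\ge\gamma_{|B|}\,\pi\quad\text{for every nonempty }B\subseteq\mathcal I.\tag{2.6}$$

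This holds at $k_0$. Suppose that it holds at $k$, but $w^+(B)<\gamma_j\pi^+$ for some $B$ with $|B|=j$. Lemma 2.3(b) gives

$$w(B)+t<\Lambda\gamma_j\pi/\kappa=\tfrac12\varepsilon\gamma_{j+1}\pi .$$

For $i\notin B$, applying (2.6) to $B\cup\{i\}$ then gives $w_i>\frac12\gamma_{j+1}\pi$. So (2.5) holds, and $w^+(B)/\pi^+\ge w(B)/\pi\ge\gamma_j$. This is a contradiction. The lemma is the case $|B|=1$ of (2.6). ∎

**Proposition 2.5.** *Let a Newton sequence be given. Suppose that there are shifts, numbers $\pi_k>0$ and a constant $C_0$ such that for all $k\ge k_0$:*

(P1) *$\pi\le C_0\mu$ and $\pi^+\le(1-\lambda\beta+C_0\alpha)\pi$;*

(P2) *$\sum_iT_i\ge-C_0t^2/\pi$;*

(P3) *$w_i\big(\beta(p_i+q_i)-\alpha\big)^2\le C_0t^2/\min\{\pi,w_i\}$ for all $i\in\mathcal I$.*

*Then for all $k\ge k_0$ and $i\in\mathcal I$,*

$$w_i\ge\gamma\pi,\qquad \sum_iT_i\le Ct^2/\pi,\qquad |\xi_i+\beta p_i|+|\zeta_i+\beta q_i|\le Ct/\pi .\tag{2.7}$$

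*Proof.* Put $G_i=w_i(\xi_i+\zeta_i+\beta p_i+\beta q_i)^2$. By (2.1) and (P3),

$$4T_i\le G_i\le2(1+C_0)\,t^2/\min\{\pi,w_i\}.\tag{2.8}$$

We apply Lemma 2.4 with $\Lambda=1+C_0$. Let $B$ satisfy (2.5). By (P1), $\alpha\le C_0\varepsilon$ and $\alpha w(B)\le C_0\varepsilon t$. By (P2) and (2.8),

$$\sum_{i\in B}T_i=\sum_{i\in\mathcal I}T_i-\sum_{i\notin B}T_i\ge-\big(C_0+m(1+C_0)\big)\varepsilon t .$$

Choose $\varepsilon$ so small that $\big(C_0+(m+C_0)(1+C_0)\big)\varepsilon\le\eta$. If $\beta\le1-2\eta$, summing Lemma 2.3(c) over $B$ gives

$$w^+(B)\ge(1-\lambda\beta+C_0\alpha)\,w(B).$$

If $\beta>1-2\eta$, the same inequality follows from Lemma 2.3(d), because $C_0\alpha\le\eta$. In view of (P1), Lemma 2.4 applies, and $w_i\ge\gamma\pi$.

Now (2.8) gives $4\sum_iT_i\le\sum_iG_i\le Ct^2/\pi$. Finally, by (P2),

$$\sum_iw_i\big[(\xi_i+\beta p_i)^2+(\zeta_i+\beta q_i)^2\big]=\sum_iG_i-2\sum_iT_i\le Ct^2/\pi .$$

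Together with $w_i\ge\gamma\pi$, this gives the last bound in (2.7). ∎

The next corollary is what excludes jamming. By (2.3), a jamming sequence has $\alpha=O(h)$, whereas the corollary shows that much longer steps are available.

**Corollary 2.6.** *Let a Newton sequence have $\theta_*>0$, with $W_k$, $\mu_k$ and $1/\mu_k$ bounded. Suppose that for large $k$ there are shifts with*

$$\sum_iT_i\ge-C\alpha^2,\qquad \beta w_i(|p_i|+|q_i|)\le C\alpha,\quad i\in\mathcal I.$$

*Then $\min_iw_i\ge\gamma h^\lambda$ and $\bar\alpha\ge\gamma h^\lambda$ for large $k$.*

*Proof.* Take $\pi=h^\lambda\le1$. Since $(1-\beta)^\lambda\le1-\lambda\beta$, (P1) holds. Condition (P2) is clear, and (P3) holds because $|w_i(\beta p_i+\beta q_i-\alpha)|\le Ct$. Hence $w_i\ge\gamma\pi$, and so $\beta(|p_i|+|q_i|)\le C\alpha/\pi$. By (2.7), $|\xi_i|+|\zeta_i|\le C\alpha/\pi$. This says that $|\Delta x_i|/x_i+|\Delta z_i|/z_i\le C/\pi$, and (1.2) gives $\bar\alpha\ge\gamma\pi$. ∎

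Shifts are supplied by the following lemma. It is here that linearity of the constraints enters.

**Lemma 2.7.** *Let $M\subseteq\Re^n$ be an affine subspace. There are $d_0,C>0$ such that for every $x$ with $x_{\mathcal I}>0$ and $\operatorname{dist}(x,M)\le d_0$ there is $\hat x\in M$ with*

$$\|x-\hat x\|\le C\operatorname{dist}(x,M),\qquad 1-\hat x_i/x_i\in[-\eta,\eta]\cup\{1\},\quad i\in\mathcal I .$$

*In particular, $\hat x_{\mathcal I}\ge0$.*

*Proof.* For $S\subseteq\mathcal I$ let $M_S=\{x\in M:x_S=0\}$ and $e_S(x)=\max\{\operatorname{dist}(x,M),\|x_S\|_\infty\}$. The function $e_S$ is a norm of an affine function of $x$, and its zero set is $M_S$. So there is $K_0\ge1$ such that for all $S$ and $x$:

- $\operatorname{dist}(x,M_S)\le K_0e_S(x)$ if $M_S\ne\emptyset$;
- $e_S(x)\ge1/K_0$ if $M_S=\emptyset$.

Let $K=K_0/\eta$, take $d_0<1/(K_0K^m)$, and put $d=\operatorname{dist}(x,M)$. If $d=0$, take $\hat x=x$. Otherwise one of the intervals $(K^jd,K^{j+1}d]$, $0\le j\le m$, contains no $x_i$ with $i\in\mathcal I$. For this $j$ let $S=\{i\in\mathcal I:x_i\le K^jd\}$. Then $e_S(x)\le K^jd<1/K_0$, so $M_S\ne\emptyset$.

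Let $\hat x$ be the point of $M_S$ nearest to $x$. It vanishes on $S$. Also $\|x-\hat x\|\le K_0K^jd=\eta K^{j+1}d$, and this is less than $\eta x_i$ for $i\in\mathcal I\setminus S$. ∎

## 3. An infeasible IPM for linear programming

In this section $m=n$, $f(x)=c^\top x$ and $g(x)=Ax-b$, where $A$ has full row rank. We call this problem (LP). Let $L$ be the null space of $A$.

### 3.1. The algorithm

**Algorithm I. Basic primal-dual method for problem (LP).**

STEP 0: INITIALIZATION. Choose $\sigma,\tau\in(0,1)$ and any $x^0,z^0>0$.

For $k=0,1,\dots$:

STEP 1: SEARCH DIRECTION. Solve (1.1) with $\mathcal H=0$ and $\mu_k=\sigma(x^k)^\top z^k/n$.

STEP 2: UPDATE. Set $\alpha_k=\bar\alpha_k$ and $(x^{k+1},z^{k+1})=(x^k,z^k)+\alpha_k(\Delta x^k,\Delta z^k)$.

The system is nonsingular, so the algorithm is well defined. The free dual variables have no influence on $(x^k,z^k)$, and we do not record them. Define

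$$\mathcal P_\theta=\{x\ge0: Ax-b=\theta(Ax^0-b)\},\qquad \mathcal D_\theta=\{z\ge0: z-c\in\theta(z^0-c)+L^\perp\}.$$

Then $x^k\in\mathcal P_{\theta_k}$ and $z^k\in\mathcal D_{\theta_k}$. The *optimal pairs* are the $(x,z)\in\mathcal P_0\times\mathcal D_0$ with $x^\top z=0$. By duality, they exist if and only if $\mathcal P_0$ and $\mathcal D_0$ are nonempty.

### 3.2. Global convergence of Algorithm I

The points $x^k$ and $z^k$ lie within $Ch_k$ of the affine subspaces that define $\mathcal P_{\theta_*}$ and $\mathcal D_{\theta_*}$. For large $k$, Lemma 2.7 therefore gives $\hat x\in\mathcal P_{\theta_*}$ and $\hat z\in\mathcal D_{\theta_*}$ with

$$\|x-\hat x\|+\|z-\hat z\|\le Ch,\tag{3.1}$$

such that $p_i=1-\hat x_i/x_i$ and $q_i=1-\hat z_i/z_i$ form a shift. Since $\beta h=\alpha\theta$, we have $\delta x+\beta(x-\hat x)\in L$ and $\delta z+\beta(z-\hat z)\in L^\perp$. The inner product of these two vectors is $\sum_iT_i$, so

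$$\sum_iT_i=0.\tag{3.2}$$

In particular, $\mathcal P_{\theta_*}$ and $\mathcal D_{\theta_*}$ are nonempty. Fix points $\bar x$ and $\bar z$ of maximal support in them, and put $d_x=(x^0-\bar x)/h_0$ and $d_z=(z^0-\bar z)/h_0$. Then

$$x\in\bar x+hd_x+L,\qquad z\in\bar z+hd_z+L^\perp .\tag{3.3}$$

Note that $\bar x+hd_x$ is a convex combination of $\bar x$ and $x^0$, and likewise for $\bar z+hd_z$. Orthogonality of $L$ and $L^\perp$ gives

$$(\bar x+hd_x)^\top z+(\bar z+hd_z)^\top x=W+(\bar x+hd_x)^\top(\bar z+hd_z)\le W+C.\tag{3.4}$$

It also gives $(\delta x+\alpha\theta d_x)^\top(\delta z+\alpha\theta d_z)=0$. With (2.1), this yields

$$W^+=\big(1-(1-\sigma)\alpha\big)W-\alpha\theta\,(d_x^\top\delta z+d_z^\top\delta x)-\alpha^2\theta^2d_x^\top d_z.\tag{3.5}$$

The iterates may be unbounded, so the middle term needs care.

**Lemma 3.1.** *The sequence $\{W_k\}$ is bounded, and for large $k$,*

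$$W^+\le\big(1-(1-\sigma)\alpha\big)W+C\alpha\theta.\tag{3.6}$$

*Proof.* If some $\theta_k$ is zero, this follows at once from (3.5). So assume $h_k>0$ for all $k$.

Let $N=\{i:\bar x_i=0\}$. Every point of $\mathcal P_{\theta_*}$ vanishes on $N$, so (3.1) gives $x_i\le Ch$ for $i\in N$. By (3.4), $z_i\le C(1+W)$ for $i\notin N$. By (3.3), the projection of $z$ onto $L$ is bounded. Hence $z^l$ lies within $C(1+W_l)$ of some point $v^l$ of the subspace $\{v\in L^\perp:v_i=0,\ i\notin N\}$.

By (3.3), $(v^l)^\top x^j=h_jd_x^\top v^l$. Writing $Y_l=d_x^\top z^l$, we obtain for all large $j$ and $l$ that

$$\Big|\sum_{i\in N}x_i^jz_i^l-h_jY_l\Big|\le Ch_j(1+W_l).\tag{3.7}$$

In particular, $Y\ge-C(1+W)$.

By (2.1), $x_i^+z_i+x_iz_i^+\ge(2-\alpha)x_iz_i$. Sum this over $N$, use (3.7), and divide by $h$. The result is

$$(1-\beta)Y+Y^+\ge(2-\alpha)Y-C(1+W+W^+).$$

Since $0\le\beta-\alpha\le1$, it follows that

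$$d_x^\top\delta z=Y^+-Y\ge(\beta-\alpha)Y-C(1+W+W^+)\ge-C(1+W+W^+).$$

Exchanging the roles of $(x,L)$ and $(z,L^\perp)$ gives the same lower bound for $d_z^\top\delta x$. Insert both bounds in (3.5). Since $\alpha_k\theta_k\to0$, for large $k$ we can solve for $W^+$ to get

$$W^+\le\big(1-(1-\sigma)\alpha\big)W+C\alpha\theta(1+W).$$

As $\sum_k\alpha_k\theta_k\le1$, the sequence $\{W_k\}$ is bounded, and (3.6) follows. ∎

**Lemma 3.2.** *If $\theta_*=0$, then $\inf_k\alpha_k>0$.*

*Proof.* Here $\beta=\alpha$. We apply Proposition 2.5 with $\pi=\mu$. By (2.4), (3.2) and Lemma 2.3(a), $W^+\le(1+6\alpha)W$, which gives (P1). Equation (3.2) gives (P2). The left side of (P3) is at most $9\alpha^2W=9nt^2/(\sigma\mu)$, so (P3) holds.

Thus $|\xi_i|+|\zeta_i|\le C\alpha$ for large $k$. If $\alpha<1$, then some $\xi_i$ or $\zeta_i$ equals $-\tau$, and so $\alpha\ge\tau/C$. ∎

**Lemma 3.3.** *If $\theta_*>0$, then $\{(x^k,z^k)\}$ is unbounded.*

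*Proof.* Suppose that the sequence is bounded. By (3.5), $|W^+-W|\le C\alpha$. By (2.3), $W_k$ has a limit $W_*$, and $|W_k-W_*|\le Ch_k$.

Put $\lambda'=(1+\lambda)/2<1$. Lemma 2.3(c),(d), together with (3.2) and (2.3), shows that for large $k$,

$$W^+\ge(1-\alpha-\lambda\beta)W\ge(1-\lambda'\beta)W\ge(1-\beta)^{\lambda'}W .$$

Hence $W_k\ge\gamma h_k^{\lambda'}$, which is incompatible with $W_k\le Ch_k$. Therefore $W_*>0$, and $\mu_k$ is bounded away from zero.

By (3.1),

$$\beta w_i(|p_i|+|q_i|)=\beta z_i|x_i-\hat x_i|+\beta x_i|z_i-\hat z_i|\le C\beta h\le C\alpha .$$

Corollary 2.6 now gives $\alpha_k=\bar\alpha_k\ge\gamma h_k^\lambda$ for large $k$. Since $h_k\to0$, this contradicts (2.3). ∎

**Theorem 3.4.** *Let $A$ have full row rank, let $\sigma,\tau\in(0,1)$, and let $x^0,z^0>0$ be arbitrary. Then Algorithm I has one of the following outcomes.*

(A) *Problem (LP) has an optimal solution. The step sizes are bounded away from zero. The residual factor $\theta_k$, the gap $(x^k)^\top z^k$, and the distance from $(x^k,z^k)$ to the set of optimal pairs all tend to zero R-linearly.*

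(B) *Problem (LP) has no optimal solution. Then $\theta_k$ tends to the least $\theta$ for which $\mathcal P_\theta$ and $\mathcal D_\theta$ are both nonempty, and the iterates are unbounded. Let $(u,v)$ be any limit of $(x^k,z^k)/\|(x^k,z^k)\|$ along a subsequence on which the norm tends to infinity. Then $(u,v)\ne0$, and:*

- *if $v\neq0$, then $v=A^\top y\ge0$ with $b^\top y<0$, so the primal problem is infeasible;*
- *if $u\ne0$, then $u\ge0$, $Au=0$ and $c^\top u<0$, so the dual problem is infeasible.*

*Proof.* Case 1: $\theta_*=0$. Then $\mathcal P_0$ and $\mathcal D_0$ are nonempty, so an optimal pair $(x^*,z^*)$ exists. By Lemma 3.2, $\theta_k$ tends to zero geometrically. By (3.6), so does $W_k$.

The identity in (3.4) remains valid with $(x^*,z^*)$ in place of $(\bar x,\bar z)$. It then gives

$$(1-\theta)\big((x^*)^\top z+(z^*)^\top x\big)\le W+C\theta .$$

The optimal pairs form the polyhedron $\{(x,z)\in\mathcal P_0\times\mathcal D_0:(x^*)^\top z+(z^*)^\top x=0\}$. By Hoffman's theorem [8], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. For large $k$ this distance is therefore at most $C(W_k+\theta_k)$. This proves (A).

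Case 2: $\theta_*>0$. By Lemma 3.3, limits $(u,v)$ as in (B) exist. By (3.3), $0\le u\in L$ and $0\le v\in L^\perp$. Dividing (3.4) by $\|(x,z)\|$ and using Lemma 3.1 gives $\bar x^\top v=\bar z^\top u=0$.

Suppose $v\ne0$. Every solution of $Ax-b=\theta(Ax^0-b)$ lies in $\bar x+(\theta-\theta_*)d_x+L$, and so satisfies

$$v^\top x=(\theta-\theta_*)\,v^\top x^0/h_0 .$$

This is negative for $\theta<\theta_*$, so $\mathcal P_\theta=\emptyset$ for all such $\theta$. Taking $\theta=0$ and writing $v=A^\top y$ gives $b^\top y<0$.

If $u\ne0$, the same argument gives $\mathcal D_\theta=\emptyset$ for $\theta<\theta_*$, and $c^\top u=-\theta_*u^\top z^0/h_0<0$. This proves (B). ∎

**Remark 3.1.** If $x^0\in\mathcal P_0$ and $z^0\in\mathcal D_0$, we may take $p=q=0$ and $k_0=0$ in Lemma 3.2. The lower bound on the step sizes then depends only on $n$, $\sigma$, $\tau$ and $\min_iw_i^0/W_0$. In this case $W^+=(1-(1-\sigma)\alpha)W$, so the guaranteed rate is independent of $A$, $b$ and $c$.

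## 4. A line search IPM for nonconvex objectives

We return to problem (NP) and fix $\mu>0$. The merit function is $\Phi_r(x)=\varphi_\mu(x)+r\|g(x)\|$. The KKT residual of $(\text{BP}_\mu)$ is

$$\mathcal R_\mu(x,y,z)=\big(\nabla f(x)+\nabla g(x)y-z,\ \ g(x),\ \ (x_iz_i-\mu)_{i\in\mathcal I}\big).$$

### 4.1. Inner algorithm

**Algorithm II. Inner algorithm for problem $(\text{BP}_\mu)$.**

STEP 0: INITIALIZATION. Choose $\tau,\omega,\sigma_0\in(0,1)$, $r_{-1}>0$, and $x^0,z^0$ with $x^0_{\mathcal I},z^0_{\mathcal I}>0$.

For $k=0,1,\dots$:

STEP 1: SEARCH DIRECTION. Choose a symmetric matrix $\mathcal H^k$ and solve (1.1) for $(\Delta x^k,y^k,\Delta z^k)$.

STEP 2: PENALTY PARAMETER UPDATE. Set $r_k=r_{k-1}$ if $r_{k-1}\ge2\|y^k\|$, and $r_k=4\|y^k\|$ otherwise.

STEP 3: LINE SEARCH. Put $D_k=\nabla\varphi_\mu(x^k)^\top\Delta x^k-r_k\|g(x^k)\|$. Let $\alpha_k$ be the first of $\bar\alpha_k,\omega\bar\alpha_k,\omega^2\bar\alpha_k,\dots$ that satisfies

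$$\Phi_{r_k}(x^k+\alpha\Delta x^k)\le\Phi_{r_k}(x^k)+\sigma_0\alpha D_k.\tag{4.1}$$

STEP 4: UPDATE. Set $(x^{k+1},z^{k+1})=(x^k,z^k)+\alpha_k(\Delta x^k,\Delta z^k)$.

The following assumptions are in force for the rest of this section.

**A1.** *$g(x)=Ax-b$, where $A$ has full row rank.*

**A2.** *$f$ is twice continuously differentiable on an open set containing $\{x:x_{\mathcal I}\ge0\}$.*

**A3.** *The sequence $\{x^k\}$ is bounded.*

**A4.** *The matrices $\mathcal H^k$ are bounded and positive semidefinite. There is $\nu>0$ such that $d^\top\mathcal H^kd\ge\nu\|d\|^2$ whenever $\nabla g(x^k)^\top d=0$.*

Assumption A4 is stronger than the corresponding condition in [4], which is imposed only after the barrier curvature has been added to $\mathcal H^k$. We keep the notation $L$ and $\mathcal P_\theta$, with nonnegativity now required only on $\mathcal I$.

**Lemma 4.1.** *Algorithm II is well defined, $D\le0$, and*

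$$\|\Delta x\|^2+\sum_{i\in\mathcal I}w_i(\Delta x_i/x_i)^2\le C|D|,\qquad \alpha\ge\min\{\bar\alpha,\ \gamma,\ \gamma\min_iw_i\}.\tag{4.2}$$

*Proof.* By A1 and A4, system (1.1) is nonsingular. Eliminating $\Delta z$ gives

$$D=-\Delta x^\top\mathcal H\Delta x-\sum_{i\in\mathcal I}w_i(\Delta x_i/x_i)^2+y^\top g-r\|g\| .$$

By Step 2, $y^\top g-r\|g\|\le-\frac12r_{-1}\|g\|$. Splitting $\Delta x$ along $L$ and $L^\perp$ and using A4 gives $\|\Delta x\|^2\le C(\Delta x^\top\mathcal H\Delta x+\|g\|^2)$. Since $\|g\|\le\|g(x^0)\|$, the first inequality in (4.2) follows.

The number $D$ is the directional derivative of $\Phi_r$ along $\Delta x$. If $D<0$, the line search is finite. If $D=0$, then $\Delta x=0$ and $\bar\alpha$ is accepted.

Suppose that $\alpha<\bar\alpha$, so that $\alpha'=\alpha/\omega$ was rejected. The rejected point $x+\delta x/\omega$ lies in a fixed bounded set by A3. It satisfies $\alpha'\Delta x_i/x_i\ge-\tau$ for $i\in\mathcal I$, and $\|g(x+\alpha'\Delta x)\|=(1-\alpha')\|g\|$. Taylor's theorem and the first inequality in (4.2) give

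$$\sigma_0\alpha'D<\Phi_r(x+\alpha'\Delta x)-\Phi_r(x)\le\alpha'D+C\alpha'^2\big(1+1/\min_iw_i\big)|D| .$$

The second inequality follows. ∎

### 4.2. Global convergence of Algorithm II

The merit function does not by itself keep the iterates away from the boundary, because $r_k$ might tend to infinity. We use Proposition 2.5 instead.

For large $k$, Lemma 2.7 gives $\hat x\in\mathcal P_{\theta_*}$ with $\|x-\hat x\|\le Ch$. Put $p_i=1-\hat x_i/x_i$, and let every $q_i$ equal the scalar $q=\alpha/\beta$. Then $q=1$ if $\theta_*=0$, and $q\to0$ otherwise. So this is a shift for large $k$.

The vector $u=\delta x+\beta(x-\hat x)$ lies in $L$, and

$$\|u-\delta x\|\le C\alpha\theta,\qquad \beta w_i|p_i|\le C\alpha\theta\|z\| .\tag{4.3}$$

The first equation of (1.1) reads

$$\delta z+\alpha z=\mathcal H\delta x+\alpha\nabla f(x)+\alpha A^\top y .\tag{4.4}$$

Hence, by A2–A4,

$$\sum_iT_i=u^\top(\delta z+\alpha z)=u^\top\big(\mathcal H\delta x+\alpha\nabla f(x)\big)\ge\tfrac\nu2\|u\|^2-C\alpha^2.\tag{4.5}$$

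**Lemma 4.2.** *If some $\bar x\in\mathcal P_{\theta_*}$ has $\bar x_{\mathcal I}>0$, then $\{z^k\}$ is bounded. If in addition $\theta_*=0$, then $w_i\ge\gamma$ and $\|\Delta x\|+|\Delta x_i|/x_i+|\Delta z_i|/z_i\le C$ for all $k$ and $i\in\mathcal I$.*

*Proof.* Let $Z_k=\max\{1,\|z^0\|,\dots,\|z^k\|\}$. We apply Proposition 2.5 with $\pi=q/Z\le1$.

The ratio $q^+/q$ equals 1 if $\theta_*=0$, and $(1-\beta)/(1-\alpha)$ otherwise. In both cases it is at most $1-\beta+\alpha$, so (P1) holds. Inequality (4.5) gives (P2). By (4.3), the left side of (P3) is

$$w_i\beta^2p_i^2\le\beta\cdot\beta w_i|p_i|\le C\beta\alpha Z=C\alpha^2/\pi,$$

so (P3) holds too. Thus (2.7) holds. Combining it with (4.5) and (4.3), we get for large $k$

$$\|\delta x\|\le C\alpha\sqrt{Z/q}.\tag{4.6}$$

Let $P$ be the orthogonal projector onto $L$, and put $E=W+\|Pz\|$. Let $\tilde x$ be the convex combination $\bar x+h(x^0-\bar x)/h_0$. Its entries in $\mathcal I$ are at least $\gamma$, and $\tilde x-x$ is a bounded vector in $L$. Therefore

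$$\gamma\|z\|\le\tilde x^\top z=W+(\tilde x-x)^\top Pz\le CE.\tag{4.7}$$

We now bound $E^+$. By (4.4),

$$\|Pz^+\|\le(1-\alpha)\|Pz\|+C(\|\delta x\|+\alpha).$$

Since $u$ is bounded, the identity in (4.5) gives $\sum_iT_i\le C(\|\delta x\|+\alpha)$. By Lemma 2.3(a) and (4.3),

$$-\beta R_i=-\alpha w_i\xi_i-\beta p_iw_i(\zeta_i+\alpha)\le\tau\alpha w_i+t+C\alpha\theta\|z\| .$$

Insert the last two bounds in (2.4), sum over $i$, and use (4.6) and (4.7). For large $k$ this gives

$$E^+\le\big(1-(1-\tau)\alpha\big)(1+C\alpha\theta)\,E+C\alpha\sqrt{Z/q}.$$

The product of the factors $1+C\alpha_k\theta_k$ is finite by (2.2). Hence

$$E_{k+1}\le C+C\sqrt{Z_k}\ \sum_{l\le k}\frac{\alpha_l}{\sqrt{q_l}}\prod_{j=l+1}^k\big(1-(1-\tau)\alpha_j\big),$$

where $q_l=\alpha_l/\beta_l$. If $\theta_*=0$, the sum telescopes and is at most $1/(1-\tau)$. If $\theta_*>0$, it is at most

$$\sum_l\alpha_l\sqrt{\theta_l/h_l}\le\theta_*^{-1/2}\sum_l\frac{h_l-h_{l+1}}{\sqrt{h_l}}\le2\theta_*^{-1/2}.$$

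With (4.7) we obtain $Z_{k+1}\le C+C\sqrt{Z_{k+1}}$. So $\{Z_k\}$ is bounded.

If $\theta_*=0$, then $\beta=\alpha$ and $\pi=1/Z$ is bounded away from zero. The remaining claims follow from (2.7) and (4.6). ∎

**Lemma 4.3.** *The limit $\theta_*$ is the least $\theta\ge0$ with $\mathcal P_\theta\ne\emptyset$.*

*Proof.* The set $\mathcal P_{\theta_*}$ is nonempty, since it contains $\hat x$. Suppose that $\mathcal P_\theta\ne\emptyset$ for some $\theta\in[0,\theta_*)$. A convex combination of one of its points with $x^0$ lies in $\mathcal P_{\theta_*}$ and is positive on $\mathcal I$. By Lemma 4.2, $\{z^k\}$ is bounded, and hence so is $\{W_k\}$.

By (4.3), (4.5) and $\beta q=\alpha$, Corollary 2.6 applies. Together with (4.2), it gives $\alpha_k\ge\gamma h_k^\lambda$ for large $k$. This contradicts (2.3). ∎

**Theorem 4.4.** *Suppose that A1–A4 hold. For every $\tau\in(0,1)$ and every starting point allowed in Step 0, Algorithm II has one of the following outcomes.*

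(A) *There is an $x$ with $Ax=b$ and $x_{\mathcal I}>0$. Then $\{(y^k,z^k)\}$ is bounded, $r_k$ is eventually constant, and $\alpha_k$ and $x^k_{\mathcal I}$ are bounded away from zero. Moreover $\mathcal R_\mu(x^k,y^k,z^k)\to0$, so every limit point is a KKT point of $(\mathrm{BP}_\mu)$.*

(B) *Problem (NP) is feasible but has no such point. Then every limit point of $\{x^k\}$ is a feasible point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails.*

(C) *Problem (NP) is infeasible. Then every limit point of $\{(x^k,\theta_k)\}$ solves the feasibility problem*

$$\text{minimize }\theta\quad\text{subject to}\quad g(x)=\theta g(x^0),\quad x_{\mathcal I}\ge0,\quad\theta\ge0 .$$

*Proof.* Every limit point of $\{x^k\}$ lies in $\mathcal P_{\theta_*}$. So Lemma 4.3 gives (C), and shows that $\theta_*=0$ in the other two cases. With linear constraints, the MFCQ at a feasible point yields a feasible point that is positive on $\mathcal I$. This proves (B).

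In case (A), Lemma 4.2 shows that $z$, $\Delta x$ and $\Delta z$ are bounded, that $x_i=w_i/z_i\ge\gamma$ for $i\in\mathcal I$, and that $\bar\alpha\ge\gamma$. By (4.2), $\alpha\ge\gamma$. By (1.1) and A1, $y$ is bounded. Each increase at least doubles $r$, so $r_k$ is eventually constant.

The merit function is bounded below on the iterates. Hence (4.1) gives $D_k\to0$, and (4.2) gives $\Delta x^k\to0$. By (2.1),

$$w_i^+-\mu=(1-\alpha)(w_i-\mu)+\alpha^2\Delta x_i\Delta z_i,$$

so $w_i\to\mu$. The last equation of (1.1) now gives $\Delta z^k\to0$, and the first two give $\mathcal R_\mu\to0$. ∎

### 4.3. Overall algorithm

Choose positive sequences $\mu_j\to0$ and $\epsilon_j\to0$. For each $j$, run Algorithm II with $\mu=\mu_j$ from the previous output until $\|\mathcal R_{\mu_j}\|\le\epsilon_j$.

**Corollary 4.5.** *Suppose that (NP) has a feasible point with $x_{\mathcal I}>0$, and that A1–A4 hold in each inner run. Then each inner run is finite, and every limit point of the primal outputs is a KKT point of (NP).*

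*Proof.* Finiteness follows from Theorem 4.4(A). Let a subsequence of the outputs converge to $x^*$. This point is feasible, and along the subsequence $z_i\to0$ whenever $x_i^*>0$. Hence $\nabla f(x^*)$ lies in the closure of the cone of vectors $z-A^\top y$, where $z\ge0$ is supported on the bounds active at $x^*$. This cone is finitely generated, and so is closed. ∎

## 5. An example with convex constraints

Consider the following problem, in which $\mathcal I=\{1,2,3\}$:

$$\begin{array}{ll}\text{minimize}&x_5\\ \text{subject to}&g_1(x)=x_5+9-\tfrac14(x_3-x_4)^2-x_1=0,\\ &g_2(x)=x_5-\tfrac14(x_3+x_4)^2-x_2=0,\qquad x_1,x_2,x_3\ge0.\end{array}\tag{5.1}$$

The variables $x_1$ and $x_2$ are slacks for two convex quadratic inequalities. Slater's condition holds, and the feasible level sets are compact.

**Theorem 5.1.** *Let $\mu=1$ and $\tau=0.9995$, and let $\omega$, $\sigma_0$ and $r_{-1}$ be arbitrary. There are a starting point and matrices $\mathcal H^k$ satisfying A4 for which Algorithm II, applied to (5.1), behaves as follows. Every step $\bar\alpha_k$ is accepted, $\{z^k\}$ is bounded, and $x^k\to(0,0,0,0,x_5^*)$ with $x_5^*<-9$.*

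*Proof.* We construct the iterates first and the matrices afterwards. We choose $\varrho<1$ close to 1, then $M$ large, and then $j_0$ large. Iterations are numbered $k=2j$ and $k=2j+1$, with $j\ge j_0$.

*The iterates.* For even $j$, set

$$(x_3,z_3)=\varrho^j(1/\varrho,\ 70)\ \text{ at }k=2j,\qquad (x_3,z_3)=\varrho^j(32,\ 2000)\ \text{ at }k=2j+1 .$$

For odd $j$, use the same formulas with the two entries exchanged. Set $(z_1,z_2)=(\tau,1)$ for even $k$ and $(z_1,z_2)=(2\tau,1-\tau)$ for odd $k$. Then $\delta z_1=-\delta z_2=\pm\tau$.

Define $\alpha$ by

$$\alpha(1-x_3z_3)=x_3^+z_3+x_3z_3^+-2x_3z_3,$$

which is the last equation of (1.1) for $i=3$. The same equation for $i=1,2$, and the linearization of $g_1-g_2=9+x_3x_4-x_1+x_2$, become

$$x_i^+=\Big(2-\alpha-\frac{z_i^+}{z_i}\Big)x_i+\frac{\alpha}{z_i},\qquad i=1,2,$$

$$x_4^+=\Big(2-\alpha-\frac{x_3^+}{x_3}\Big)x_4+\frac{x_1^+-x_2^+-(1-\alpha)(x_1-x_2)-9\alpha}{x_3}.$$

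We use the following elementary fact. Suppose that the coefficients of a scalar recurrence $v_{k+1}=a_kv_k+b_k$ converge along each residue class modulo 4, and that the product of the four limits of $a_k$ does not have modulus 1. Then some solution is asymptotic to the periodic solution of the limiting recurrence. It is obtained by iterating forward if the modulus is less than 1, and by summing the backward series otherwise.

Apply this fact to $x_1/\varrho^{2j}$ and $x_2/\varrho^{2j}$, and then to $x_4/\varrho^j$. The limiting coefficients extend continuously to $\varrho=1$. There the three products are $0$, $(3995.001)^2$ and $-298.8\ldots$, and the limiting values are:

| | $\alpha/\varrho^{2j}$ | $\tau x_1/\varrho^{2j}$ | $x_2/\varrho^{2j}$ | $\delta z_1(\delta x_1-\delta x_2)/\varrho^{2j}$ | $\delta x_3\delta z_3/\varrho^{2j}$ |
|---|---|---|---|---|---|
| $k$ even | 4100 | 12166 | 3972.02… | −16132 | 59830 |
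| $k$ odd | 12032 | 4100 | 12042.05… | −16132 | −75962 |

Hence, for $\varrho$ near 1 and $j_0$ large, $\alpha$, $x_1$ and $x_2$ are positive and of exact order $\varrho^{2j}$, and $x_4=O(\varrho^j)$.

At every step, one of the ratios $x_i^+/x_i$ and $z_i^+/z_i$, $i\in\mathcal I$, equals $1/2000=1-\tau$. It is the ratio of $z_2$ for even $k$, and that of $x_3$ or $z_3$ for odd $k$. All the other ratios exceed $1/4$. So with $\Delta x=\delta x/\alpha$ and $\Delta z=\delta z/\alpha$, we have $\alpha=\bar\alpha$.

Start $x_5$ at $-M$ and determine it from the linearization of $g_2$. This gives $x_5^+=(1-\alpha)x_5+O(\varrho^{2j})$. Thus $x_5$ converges, and for large $j_0$ it stays below $-M/2$. The other components do not depend on $M$.

*The matrices.* Let $\mathcal H=\operatorname{diag}(0,0,\tilde{\mathcal H})$, where $\tilde{\mathcal H}$ has order 3, and let $y_i=-(z_i+\Delta z_i)$ for $i=1,2$. The first equation of (1.1) reduces to $\tilde{\mathcal H}s=v$, where

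$$s=(\delta x_3,\delta x_4,\delta x_5),\qquad v=\delta z_1\,(x_4,x_3,0)+(\delta z_3,0,0)+O(\varrho^{2j}).$$

Both vectors are $O(\varrho^j)$. By the linearization of $g_1-g_2$,

$$v^\top s=\delta z_1(\delta x_1-\delta x_2-9\alpha)+\delta x_3\delta z_3+O(\varrho^{3j}).$$

According to the table, the limits of $v^\top s/\varrho^{2j}$ at $\varrho=1$ are $6816.45$ for even $k$ and $16139.856$ for odd $k$. So $v^\top s\ge\gamma\varrho^{2j}$. Take

$$\tilde{\mathcal H}=I-\frac{ss^\top}{s^\top s}+\frac{vv^\top}{v^\top s}.$$

These matrices are positive semidefinite and bounded, and they satisfy $\tilde{\mathcal H}s=v$. Their determinants $v^\top s/s^\top s$ are bounded away from zero, so they are uniformly positive definite. On the null space of $\nabla g^\top$, the first two components of a vector are bounded by a constant times the norm of the last three. Hence A4 holds, and we have constructed the unique solution of (1.1).

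*The line search.* We have $\|g^+\|\le(1-\alpha)\|g\|+C_1\alpha$, where $C_1$ does not depend on $M$. For large $j_0$ we have $|\delta x_5|\le1$. The ratios $x_i^+/x_i$, $i\in\mathcal I$, are bounded above and away from zero. Therefore

$$\varphi_\mu(x^+)-\varphi_\mu(x)-\sigma_0\nabla\varphi_\mu(x)^\top\delta x\le C_2,$$

where $C_2$ does not depend on $M$ either. Consequently (4.1) holds as soon as

$$\alpha r\big((1-\sigma_0)\|g\|-C_1\big)\ge C_2 .$$

Now $\alpha r\ge2\alpha|y_1|=2|\delta z_1+\alpha z_1|\ge1$, and $\|g\|\ge M/2$. So for a sufficiently large $M>18$, every step $\bar\alpha_k$ is accepted. ∎

At the limit point, increasing $x_5$ reduces both $|g_1|$ and $|g_2|$, so the point is not stationary for the infeasibility measure. The Jacobian of $g$ has full rank there, and its null space contains $(1,1,1,0,1)$, which is positive on $\mathcal I$. The linearized constraints are therefore strictly feasible. The failure is thus of a different kind from the one in [20]. It is also one that Theorem 3.14 of [4] excludes for the safeguarded method.

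## 6. Concluding remarks

With a common step size and a fixed centering parameter, the fraction-to-the-boundary rule is enough for global convergence in linear programming. Under A1–A4, adding a primal line search is enough for nonconvex objectives with linear constraints. In these settings degeneracy cannot cause jamming. Theorem 5.1 shows that linearity of the constraints cannot be replaced by convexity and Slater's condition when the Hessian estimates are restricted only by A4.

Several questions remain open. The neighborhood given by Lemma 2.4 has a centrality constant that is at least exponentially small in $m$, and we claim no polynomial bound. Relation (2.1) requires equal primal and dual step sizes and an uncorrected Newton direction, so separate step sizes and Mehrotra-type correctors are not covered. We also do not know whether the failure in Section 5 can occur with exact Hessians or from an open set of starting points.
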